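# Causal inference beyond the algorithmic Markov condition: which graphs does one observation identify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janzing and Schölkopf derive their algorithmic Markov condition from a model in which every observed string is computed from its direct causes by a program, the programs being algorithmically independent. In statistics, the corresponding functional model says nothing beyond the Markov condition. We ask whether the same holds for strings.

It does not. No two directed acyclic graphs have the same algorithmic model, and for some graphs one tuple of strings excludes every other graph with as few edges. We characterize these graphs by a condition on directed paths. All complete graphs and all rooted trees satisfy it, whereas two disjoint edges do not. For strings of length $N$, the wrong graphs force a dependence of about $\log N$ bits between the programs, which is the largest possible order.

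If the programs must be defined on all inputs, the forced dependence grows to order $N$. The identifiable graphs are then exactly those that one single-node intervention would verify.

## 1 Introduction to causal inference from single observations

A distribution is Markovian for a directed acyclic graph (DAG) if and only if it is generated by a functional model with independent noise on that DAG [2, Proposition 7.1]. Unrestricted functional models therefore cannot separate Markov equivalent graphs.

Janzing and Schölkopf [1] developed a parallel theory for individual strings. They proved that their algorithmic functional model implies their algorithmic Markov condition [1, Theorem 4]. This paper determines what is lost in that implication.

### 1.1 Algorithmic model of causality

All DAGs have the node set $V=\{1,\dots,n\}$. We write $pa(v)$ for the parents of $v$ and set $fa(v):=pa(v)\cup\{v\}$. A node counts as its own ancestor and descendant unless we say *proper*. A set is *ancestral* if it contains all ancestors of its elements.

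An *observation* is a tuple $x=(x_v)_{v\in V}$ of $N$-bit strings, and $x_A$ is its restriction to $A\subseteq V$. As in [1], $n$ is a constant and the format of the data is background information. Thus every program receives $N$, and all complexities are conditional on $N$.

We fix a universal self-delimiting machine $U$, with prefix complexity $K$. Constants in $O(\cdot)$, $\stackrel{+}{=}$ and $\stackrel{+}{\le}$ depend only on $U$ and $n$. Logarithms are binary. The shortest description of $s$ is $s^*$, and $s\equiv s'$ means that each string is computed from the other by a program of length $O(1)$.

Postulate 6 of [1] says that the true causal graph admits jointly independent programs computing each string from its parents. We measure how far a graph is from doing so.

**Definition 1 (models and their dependence).** A *model* of $x$ on $G$ is a tuple $q=(q_v)$ with $U(q_v,x_{pa(v)})=x_v$ for all $v$. Its *dependence* is $\sum_vK(q_v)-K(q)$. The least dependence of a model is denoted by $\Delta_G(x)$.

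A model is *total* if every $q_v$ halts with an $N$-bit output for all $N$-bit values of the parents. The least dependence of a total model is denoted by $\Delta^{\rm tot}_G(x)$.

The postulate now reads $\Delta_G(x)\stackrel{+}{=}0$. Adding edges preserves it, so we compare $G$ only with graphs that are at least as sparse.

**Definition 2 (identifiability).** A *rival* of $G$ is a DAG $G'\ne G$ with no more edges than $G$. We call $G$ *identifiable* if there is a sequence of observations along which $\Delta_G$ stays bounded and $\Delta_{G'}\to\infty$ for every rival $G'$. *Identifiability by total models* is defined in the same way with $\Delta^{\rm tot}$.

We use three standard facts [9; 1, Lemma 6].

* **Chain rule.** $K(y,z|w)\stackrel{+}{=}K(y|w)+K(z|y,K(y|w),w)$, and $s^*\equiv(s,K(s))$.
* **Coding theorem.** If a fixed algorithm with input $w$ approximates from below weights $p(r)$ of sum at most $1$, then $K(r|w)\stackrel{+}{\le}-\log p(r)$.
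* **Monotonicity.** The mutual information $I(y:z)\stackrel{+}{=}K(y)+K(z)-K(y,z)$ grows by at most $O(1)$ when a program of length $O(1)$ is applied to $y$.

Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures [10]. An edge $a\to b$ is *covered* if $pa(b)=fa(a)$. Equivalent DAGs are connected by successive reversals of covered edges, using only edges on which the two differ [11]. Hence, for every set function $f$,

$$\sum_v\big[f(fa(v))-f(pa(v))\big]\quad\text{is the same for Markov equivalent DAGs.}\tag{1}$$

The algorithmic Markov condition is equivalent to $\Gamma^*_G(x)\stackrel{+}{=}0$ [1, Theorem 3], where

$$\Gamma^*_G(x):=\sum_vK(x_v|x_{pa(v)}^*)-K(x).$$

By (1) and the chain rule, it cannot distinguish equivalent DAGs.

### 1.2 Looking beyond the Markov condition

Several asymmetries of algorithmic information are known. Gács [4] showed that the star cannot be dropped from the chain rule, and Bauwens and Shen [5] sharpened his bound. Symmetry of information also fails for total conditional complexity; see Milovanov [6]. Closest in purpose is Bauwens [7], who found a linear asymmetry for the online complexity of two interleaved sequences and interpreted it causally.

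On the causal side, Steudel, Janzing and Schölkopf [3] extended the implication from functional models to the Markov condition to general submodular measures. Compression-based methods such as [8] compare sums of conditional code lengths. To our knowledge, it has not been asked which graphs the existence of independent programs can single out.

The known asymmetries readily give a pair of strings that orients one edge. The difficulty is that such pairs cannot be combined freely. They all involve very long computations, and two very long computations share information. Independence of the programs then requires this information to travel along the edges of the graph. The table shows the outcome.

| | statistical model | algorithmic model | total algorithmic model |
|---|---|---|---|
| equivalent to the Markov condition | yes | no | no |
| largest gap between equivalent DAGs | none | order $\log N$ | order $N$ |
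| identifiable DAGs | no covered edge | reversible intervals pairwise compatible | one node meets all covered edges |

Section 2 gives a formula for $\Delta_G$. Section 3 defines the path condition and characterizes the identifiable graphs. Section 4 treats total models and shows that none of these effects occurs for typical samples of simple distributions.

## 2 Testing the algorithmic model

### 2.1 A recursion formula without stars

Set
$$\Gamma_G(x):=\sum_vK(x_v|x_{pa(v)})-K(x).$$
Then $0\stackrel{+}{\le}\Gamma^*_G\stackrel{+}{\le}\Gamma_G\le\Gamma^*_G+O(\log N)$.

**Theorem 1 (least dependence of a model).** For all $G$ and $x$,
$$\Gamma_G(x)-O\big(\log(2+|\Gamma_G(x)|)\big)\;\le\;\Delta_G(x)\;\stackrel{+}{\le}\;\Gamma_G(x).$$
In particular, the algorithmic model holds if and only if $K(x)\stackrel{+}{=}\sum_vK(x_v|x_{pa(v)})$.

*Proof.* For the upper bound, let $p_v$ be a shortest program for $x_v$ given $x_{pa(v)}$. Its length is at most $N+c_0$ for a constant $c_0$. Append a string $r_v$ to reach exactly this length, choosing the concatenation $r$ of the $r_v$ such that $K(r|x^*)\ge|r|$.

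Let $q_v$ be $p_vr_v$, preceded by a fixed prefix that reads $N+c_0$ bits and simulates $U$ on them. Then $K(q_v)\stackrel{+}{\le}N$. From $q$ we recover $x$ and $r$, so
$$K(q)\stackrel{+}{\ge}K(x)+|r|\stackrel{+}{=}K(x)+nN-\sum_v|p_v|.$$
The dependence of $q$ is therefore at most $\Gamma_G(x)+O(1)$.

For the lower bound, let $q$ be any model and number the nodes topologically. By telescoping and monotonicity,
$$\sum_vK(q_v)-K(q)\stackrel{+}{=}\sum_vI(q_v:q_{<v})\stackrel{+}{\ge}\sum_v\big[K(q_v)-K(q_v|x_{<v}^*)\big].\tag{2}$$
Put $k_v:=K(x_v|x_{pa(v)})$ and $d_v:=k_v-K(x_v|x_{<v}^*)$. Then $d_v\stackrel{+}{\ge}0$ and $\sum_vd_v\stackrel{+}{=}\Gamma_G(x)$.

By the coding theorem, the sum of $2^{-K(p)}$ over all $p$ with $U(p,x_{pa(v)})=x_v$ is $O(2^{-k_v})$. Rescaling these weights and applying the coding theorem again gives
$$K(q_v|x_{pa(v)},x_v,k_v)\stackrel{+}{\le}K(q_v)-k_v.$$
Given $x^*_{<v}$, a shortest program for $x_v$ together with $d_v$ yields both $x_v$ and $k_v$. Hence
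$$K(q_v|x_{<v}^*)\stackrel{+}{\le}K(q_v)-d_v+K(d_v).$$
Inserting this into (2) proves the claim. $\Box$

### 2.2 Orienting one edge

From now on $N$ is large and $L:=\lfloor N/(10n^3)\rfloor$. A *block* is a string of $L$ bits. Our observations consist of blocks, filled up with zeros to length $N$.

The next lemma and its proof are due to Gács [4]. We repeat the argument because we need the conditional version.

**Lemma 1 (complexity of complexity).** For every string $z$ there is a block $y$ with
$$K\big(K(y|z)\,\big|\,y,z\big)\stackrel{+}{\ge}\log L-\log\log L.$$

*Proof.* Suppose that the left side is at most $s\le\log L$ for all blocks $y$. Call $p$ *good* for $y$ if $|p|\le s$ and $U(p,(y,z))$ is an integer at least $K(y|z)$. Goodness is enumerable. Let $M_i$ be the set of blocks with at least $i$ good programs. Then $|M_0|=2^L$, and $M_i$ is empty for $i>2^s$.

Given $z,s,i$ and $|M_{i+1}|$, we can list $M_{i+1}$ and then enumerate $M_i\setminus M_{i+1}$. For each $y$ in the latter set we find all good programs, and their least output is $K(y|z)$.

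If this set is nonempty, one of its elements has $K(y|z)\ge k:=\lfloor\log|M_i\setminus M_{i+1}|\rfloor$. The first such element found is described by $s,i,k$ and $|M_{i+1}|$. It follows that
$$\log(1+|M_i|)\le\log(1+|M_{i+1}|)+O(\log L).$$
Summing over $i\le 2^s$ gives $L=O(2^s\log L)$. $\Box$

**Corollary 1 (different graphs have different models).** If $G$ has a directed edge $a\to b$ that $G'$ lacks, then some observation satisfies $\Delta_G(x)=O(1)$ and $\Delta_{G'}(x)\ge\log N-O(\log\log N)$.

*Proof.* Take $y$ from Lemma 1 with empty $z$. Set $x_a:=(y,K(y))$ and $x_b:=y$, and let all other strings be zero. Then $K(x)\stackrel{+}{=}K(y)$ and $\Gamma_G(x)\stackrel{+}{=}0$. In $G'$, node $b$ costs $K(y)$ bits and node $a$ costs at least $K(K(y)|y)$ bits, up to constants. Apply Theorem 1. $\Box$

## 3 Identifying a graph from one observation

Corollary 1 uses a different observation for each rival. We now ask when one observation defeats them all.

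### 3.1 Reversible intervals

**Definition 3 (reversible and compatible intervals).** For a proper ancestor $a$ of $c$, the *interval* $[a,c]$ is the set of nodes on directed paths from $a$ to $c$. It is *reversible* if it contains no v-structure and all its nodes have the same parents outside the interval, namely $pa(a)$.

Two reversible intervals $[a,c]$ and $[a',c']$ are *compatible* if at least one of the following holds:

1. $a=a'$;
2. some directed path from $a$ to $a'$ does not have $c$ as an interior node;
3. some directed path from $a'$ to $a$ does not have $c'$ as an interior node.

The reversible intervals with two nodes are the covered edges.

**Theorem 2 (identifiable graphs).** A DAG $G$ is identifiable if and only if its reversible intervals are pairwise compatible. More precisely:

**I.** If they are, then for every large $N$ there is an observation $x$ with $\Delta_G(x)=O(1)$ and
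$$\Delta_{G'}(x)\ge\log N-O(\log\log N)\quad\text{for every rival }G'.$$

**II.** If they are not, there are DAGs $G_1,G_2\ne G$, both Markov equivalent to $G$, such that every observation satisfies
$$\min\{\Delta_{G_1}(x),\Delta_{G_2}(x)\}=O(1+|\Delta_G(x)|).$$

The order $\log N$ in part I is optimal for equivalent rivals, because $\Delta_{G'}\le\Gamma^*_{G'}+O(\log N)$. The criterion can be checked in polynomial time. Here are some examples.

* Complete DAGs are identifiable, since any two nodes are adjacent. One observation can thus select one of the $n!$ causal orders.
* Trees directed away from a root are identifiable, since every reversible interval starts at the root.
* Two disjoint edges are not identifiable, although each edge alone is.
* The chain $1\to2\to3\to4$ with the extra edge $2\to4$ is not identifiable, because $[1,2]$ and $[3,4]$ are incompatible. Reversing $1\to2$ gives an equivalent DAG that is identifiable.
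* Checking covered edges is not enough. In the DAG with directed edges $12,13,23,24,34,45,46,56$ they are pairwise compatible, but $[1,4]$ and $[5,6]$ are not.

For the proof we need two graph-theoretical lemmas.

**Lemma 2 (where equivalent graphs first differ).** Let $G'\neq G$ be Markov equivalent to $G$. Then $G$ has a reversible interval $[a,c]$ such that $c$, together with the proper $G$-ancestors of $a$, forms an ancestral set of $G'$.

*Proof.* Let $Z$ be the largest set that is ancestral in both graphs and whose nodes have the same parents in both. Edges between $Z$ and its complement point away from $Z$ in both graphs. Let $c$ be a source of $G'$ restricted to $V\setminus Z$, and let $D$ consist of the $G$-ancestors of $c$ outside $Z$. By maximality of $Z$ we have $D\ne\{c\}$.

For $v\in D$, take a shortest directed path $v=v_0\to\dots\to v_k=c$ in $G$. It lies in $D$ and has no chords. Its last edge is reversed in $G'$. Since $G'$ has no new v-structures, all its edges are reversed.

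A node of $Z$ adjacent to exactly one of $v_i,v_{i+1}$ would create a v-structure in exactly one of the graphs. Thus all nodes of $D$ have the same $G$-parents outside $D$, namely the $G'$-parents of $c$.

Suppose that $D$ contains a v-structure $u\to v\leftarrow u'$, and choose one with the shortest directed path from $v$ to $c$. It is also a v-structure of $G'$, so $v\ne c$. The next node $v_1$ on that path satisfies $v_1\to v$ in $G'$. Hence $v_1$ is adjacent to $u$ and $u'$. By acyclicity, $u\to v_1\leftarrow u'$ in $G$, contradicting the choice of $v$.

Finally, $D$ is connected and has only one source $a$, since a shortest undirected path between two sources would contain a v-structure. Therefore $D=[a,c]$ is reversible. The proper ancestors of $a$ lie in $Z$, and the $G'$-parents of $c$ are $pa(a)$. $\Box$

For a reversible interval $D=[a,c]$, fix a topological order $a=v_1,\dots,v_l=c$ and write
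$$P:=pa(a),\qquad B_k:=\{v_1,\dots,v_k\},\qquad Y_k:=pa(v_{k+1})\cap D\ \ (k<l),\qquad Y_l:=\{c\}.$$

**Lemma 3 (reversing an interval).**

(a) Every node of $B_k$ with a child in $D\setminus B_k$ belongs to $Y_k$.

(b) There is a DAG $G_D\ne G$, Markov equivalent to $G$ and differing from it only inside $D$, in which $c$ has parent set $P$. The parent set $A$ of any other node of $D$ in $G_D$ satisfies $P\cup Y_k\subseteq A\subseteq P\cup B_k$ for some $k$.

*Proof.* We prove (a) by downward induction, the cases $k\ge l-1$ being trivial. Let $u\in B_k$ have a child in $D\setminus B_k$ other than $v_{k+1}$. Both $u$ and $v_{k+1}$ then have children in $D\setminus B_{k+1}$, so both are parents of $v_{k+2}$. They must be adjacent, and thus $u\in Y_k$.

The sets $E_k:=fa(v_k)\cap D$ are cliques, and every edge within $D$ lies in one of them. By (a), the indices $k$ with $u\in E_k$ form a range of consecutive integers. Let $\ell(u)$ be the largest. Order $D$ by decreasing $\ell$, starting with $c$, and orient its edges accordingly. The resulting graph $G_D$ is acyclic, since no directed path of $G$ leaves $D$ and returns.

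Let $u\ne c$ and $k=\ell(u)$. Every earlier neighbour of $u$ in $D$ shares some $E_j$ with $u$, where $j\le k$, and therefore lies in $E_k$. Conversely, the nodes of $Y_k$ lie in $E_k$ and precede $u$. This proves the inclusions.

In both graphs, the parents of a node of $D$ are $P$ together with a clique in $D$, and every node of $P$ is adjacent to every node of $D$. The v-structures therefore agree. $\Box$

### 3.2 Constructing an identifying observation

We first exclude rivals outside the Markov equivalence class. The *padding* for $G$ uses separate blocks for each of the following items.

* For each edge, both endpoints store a common block.
* For each v-structure $u\to v\leftarrow u'$, the nodes $u,u',v$ store $\alpha$, $\beta$ and $\alpha\oplus\beta$, respectively.
* For each other path $u-v-u'$ with non-adjacent ends, all three nodes store a common block.

Every block can be introduced at one node and passed along edges of $G$.

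**Lemma 4 (padding).** Let $x$ consist of the padding and some further data. Suppose that the padding blocks are jointly incompressible given those data, up to $O(\log N)$. Then $\Gamma_{G'}(x)\ge L-O(\log N)$ for every rival $G'$ that is not Markov equivalent to $G$.

*Proof.* We work up to $O(\log N)$, order the nodes topologically for $G'$, and write $pa'$ for parents in $G'$. For $u<u'$,
$$\Gamma_{G'}(x)=\sum_vI(x_v:x_{<v}|x_{pa'(v)})\ge I(x_u:x_{u'}|x_{pa'(u')}).$$
By independence, the right side is a sum of non-negative contributions, one from each item of the padding and one from the further data.

If $u,u'$ are adjacent in $G$ but not in $G'$, their edge contributes $L$. If there is no such pair, the skeletons agree, because $G'$ has no more edges than $G$. Then some path $u-v-u'$ with non-adjacent ends is a v-structure in exactly one graph. It is one in $G'$ precisely when $v\notin pa'(u')$. In either case its item contributes $L$. $\Box$

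The rest of the construction nests the strings of Lemma 1 and hides their complexities with one-time pads. The pads reach the nodes that need them by paths that avoid the end of the relevant interval.

*Proof of Theorem 2, part I.* If there is no reversible interval, Lemma 2 shows that $G$ is alone in its class, and incompressible padding suffices.

Otherwise, let $a_1,\dots,a_m$ be the distinct starting nodes of reversible intervals. By compatibility we can number them so that $a_i$ is an ancestor of $a_{i+1}$. The *level* of a node is the number of $a_i$ among its ancestors. The level of a reversible interval $e=[a,c]$ is the level of $c$.

Let $H_e$ be the set of nodes reachable from $a$ by directed paths avoiding $c$, including $a$ itself. If $e$ has level $i$, then:

(H1) $a_i$ equals $a$ or has a parent in $H_e$, because $a_i\in[a,c]$.

(H2) If $i<m$, then $a_{i+1}$ has a parent in $H_e$. This follows from compatibility, since $a$ is a proper ancestor of $a_{i+1}$.

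(H3) $H_e$ contains neither $c$ nor a proper ancestor of $a$.

**The observation.** Let $z_0$ be empty. For $i=1,\dots,m$, take $y_i$ from Lemma 1 with $z=z_{i-1}$ and set
$$\kappa_i:=K(y_i|z_{i-1}),\qquad w_i:=(z_{i-1},y_i),\qquad z_i:=(w_i,\kappa_i),$$
where $\kappa_i$ is written as a block. We claim that
$$K(w_i)\stackrel{+}{=}K(z_i)\stackrel{+}{=}\kappa_1+\dots+\kappa_i,\qquad z_i\equiv z_i^*\equiv w_i^*.\tag{3}$$
Indeed, $z_{i-1}\equiv z_{i-1}^*$ by induction, so the chain rule gives the value of $K(w_i)$. Given $w_i$, the numbers $K(w_i)$ and $\kappa_i$ therefore determine each other up to $O(1)$. This proves (3).

Let $\rho$ consist of the padding blocks and one *key* block $\rho_e$ for each reversible interval $e$. Choose it with $K(\rho|z_m)\ge|\rho|$. Define
$$\gamma_i:=\kappa_i\oplus\bigoplus_{e\text{ of level }i}\rho_e.$$
The string $x_v$ contains its padding and the keys $\rho_e$ with $v\in H_e$. If $v$ has level $i\ge1$, it also contains the *record* $(w_i,\gamma_i)$. Then $x\equiv(z_m,\rho)$, and hence
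$$K(x)\stackrel{+}{=}\sum_i\kappa_i+|\rho|.\tag{4}$$

**The graph $G$ has a model.** Each block of $\rho$ is specified at one node, at a cost of $L$ bits, and is then passed on. A node outside $\{a_1,\dots,a_m\}$ copies its record, if it has one, from a parent.

For $i>1$, node $a_i$ sees the record of level $i-1$ and, by (H2), all keys of that level. It can therefore compute $z_{i-1}$. For every $i$, a shortest program for $y_i$ given $z_{i-1}$ then supplies $y_i$ and $\kappa_i$ at a cost of $\kappa_i$ bits. By (H1), node $a_i$ can compute $\gamma_i$. The total cost matches (4), so $\Gamma_G(x)\stackrel{+}{=}0$.

**No rival has a model.** By Lemma 4 we may assume that $G'$ is Markov equivalent to $G$. Let $e=[a,c]$ be the interval from Lemma 2, let $i$ be its level, and let $S$ consist of $c$ and the proper ancestors of $a$. Since $S$ is ancestral in $G'$,
$$\Gamma_{G'}(x)\stackrel{+}{\ge}K(x_S)+K(x|x_S)-K(x).\tag{5}$$

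Let $\rho'$ be $\rho$ with $\rho_e$ replaced by $\gamma_i$. Given $z_m$, this change is invertible, so $K(\rho'|z_m)\stackrel{+}{\ge}|\rho'|$.

By (H3), $S$ does not store $\rho_e$. Its records have level at most $i$, and the numbers $\kappa_j$ with $j<i$ are part of $w_i$. Consequently $x_S\equiv(w_i,\sigma)$, where $\sigma$ is the image of $\rho'$ under a surjective $\mathbb F_2$-linear map determined by the graphs and $N$.

The string $\rho'$ is determined by $\sigma$ and $|\rho'|-|\sigma|$ further bits. Thus $K(\sigma|z_m)\stackrel{+}{\ge}|\sigma|$, and (3) gives $K(x_S)\stackrel{+}{\ge}K(w_i)+|\sigma|$. Moreover, $K(x|w_i)\stackrel{+}{\le}|\sigma|+K(x|x_S)$. With (5) we obtain
$$\Gamma_{G'}(x)\stackrel{+}{\ge}K(w_i)+K(x|w_i)-K(x).$$

Put $d:=K(\kappa_i|w_i)$. Since $x$ determines $\kappa_i$, the chain rule yields
$$K(x|w_i)\stackrel{+}{=}d+K(x|z_i,d)\stackrel{+}{\ge}d-K(d)+K(x)-K(z_i).$$
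By (3) and Lemma 1,
$$\Gamma_{G'}(x)\stackrel{+}{\ge}d-K(d)\ge\log N-O(\log\log N).$$
Theorem 1 converts the bounds on $\Gamma$ into those claimed for $\Delta$. $\Box$

### 3.3 Running times as an obstruction

Let
$$h(t|w):=\min_{t'\ge t}K(t'|w)$$
be the cost of naming an upper bound for $t$, given $w$. The next lemma says that, of two nearly independent computations, the faster one has a cheap time bound. Its proof adapts the familiar argument that a prefix of the halting probability yields a time bound; compare [13, 14].

**Lemma 5 (independent computations cannot both be slow).** Suppose that a fixed algorithm, given $w$, lists finite sets $R_0\subseteq R_1\subseteq\cdots$ of objects $r$, with positive rational weights $p(r)$ of total sum at most $1$. Let $T(r)$ be the first stage containing $r$. Suppose that $w$ and a number $t$ are computed from $y$ by a program of length $O(1)$. If
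$$K(r|y)\ge-\log p(r)-\delta\qquad\text{with }\delta\ge1,$$
then $h(\min\{T(r),t\}\,|\,w)=O(\delta)$.

*Proof.* For $d\ge1$, let $j$ be the integer such that the total weight lies in $(j2^{-d},(j+1)2^{-d}]$. Let $t_d$ be the first stage at which the listed weight exceeds $j2^{-d}$. Then $K(t_d|w)=O(d)$.

Suppose that $t_d<\min\{T(r),t\}$. The weight of $R_t$ lies in the same interval as the total weight, so $y$ and $d$ determine $j$ and $t_d$. The objects outside $R_{t_d}$ include $r$ and have total weight below $2^{-d}$. The coding theorem gives
$$K(r|y)\stackrel{+}{\le}-\log p(r)-d+K(d).$$
This is impossible when $d$ is a sufficiently large constant multiple of $\delta$. $\Box$

We will apply the lemma to tuples of programs. Given values for the parents outside a set $B$ of nodes, a *run* on $B$ is a tuple $r=(r_v)_{v\in B}$ of programs that, executed in topological order, all halt with $N$-bit outputs. Its *weight* is $2^{-|r|}$, where $|r|=\sum_v|r_v|$. Its *time* is the largest running time, or $0$ if $B$ is empty. By Kraft's inequality the weights sum to at most $1$. The runs of time at most $t$ form a finite computable list.

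Suppose that a model $q$ satisfies $K(q)\stackrel{+}{\ge}|q|-g$. Then, for ancestral sets $S\subseteq S'$,
$$K(q_{S'\setminus S}\,|\,q_S)\stackrel{+}{\ge}|q_{S'\setminus S}|-g.\tag{6}$$
To see this, describe $q$ by listing $q_S$, then a shortest description of $q_{S'\setminus S}$ given $q_S$, and then the remaining programs. Each listed program is self-delimiting once its input has been computed.

*Proof of Theorem 2, part II.* Let $D=[a,c]$ and $D'=[a',c']$ be incompatible. Take $G_1:=G_D$ and $G_2:=G_{D'}$ from Lemma 3.

Given $x$, put $g:=\max\{1,\Gamma_G(x)\}$ and let $q_v$ be a shortest program for $x_v$ given its parents. Since $K(q)\stackrel{+}{\ge}K(x)\ge|q|-g$, inequality (6) applies. Write $\tau_B$ for the time of the run $q_B$. By symmetry, assume that $\tau_D\le\tau_{D'}$. We show that $\Gamma_{G_D}(x)=O(g)$, which suffices by Theorem 1.

**Step 1: $D$ and $D'$ are disjoint, and every directed path from $D$ to $D'$ contains $c$.**

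We have $a\notin D'$, since otherwise the intervals would be compatible. Consider a directed path from $a$ to $D'$. The node preceding its first entry into $D'$ is a parent of $a'$, so this entry can be redirected to $a'$. By incompatibility, $c$ occurs strictly before the entry.

A path from $a$ to $u\in D$ cannot contain $c$ before its end. This gives disjointness. Prefixing such a path to a path from $u$ to $D'$ gives the second assertion.

**Step 2: for every $k$, with $B=B_k$ and $Y=Y_k$,**
$$h(\tau_B\,|\,x_P,x_Y)=O(g).\tag{7}$$

Let $W$ be the set of non-descendants of $a$. It contains $P$, and both $W$ and $W\cup B$ are ancestral. Apply Lemma 5 to the runs on $B$, with $w=x_P$, $r=q_B$, $y=q_W$ and $t=\tau_W$. By (6),
$$h(\min\{\tau_B,\tau_W\}\,|\,x_P)=O(g).$$
This proves (7) if $\tau_B\le\tau_W$. So assume that $\tau_W<\tau_B$. Then some program $\pi$ of length $O(g)$ computes from $x_P$ a number $t_0\ge\tau_W$.

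Let $F$ consist of the ancestors of $D'$ outside $W\cup B$. The set $W\cup B\cup F$ is ancestral. Since $\tau_W<\tau_B\le\tau_{D'}$ and $B\cap D'=\emptyset$, a slowest node of $D'$ lies in $F$. Hence $\tau_F\ge\tau_B$.

Every parent $u\in B$ of a node $v\in F$ lies in $Y$. Indeed, a path $u\to v\to\cdots$ to $D'$ contains $c$ by Step 1. Either $u=c$, so that $Y=\{c\}$, or $v\in D\setminus B$ and Lemma 3(a) applies.

Now let $w:=(x_P,x_Y,\pi)$. From $w$ we can list the runs $r_W$ on $W$ that have time at most $t_0$ and produce $x_P$. They include $q_W$. Their total weight $\beta$ satisfies $K(x_P)\stackrel{+}{\le}-\log\beta$ by the coding theorem.

For each such $r_W$, its outputs together with $x_Y$ supply all outside inputs for $F$. List the pairs $(r_W,r_F)$, where $r_F$ is a run on $F$ with these inputs, in the order of the time of $r_F$. Give each pair the weight
$$p(r_W,r_F):=2^{-|r_W|-|r_F|}/\beta.$$
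These weights sum to at most $1$, and $r:=(q_W,q_F)$ appears at stage $\tau_F$.

The string $y:=(x_P,\pi,q_B)$ determines $w$ and $\tau_B$. By (6),
$$|q_W|+|q_B|+|q_F|-g\stackrel{+}{\le}K(y)+K(r|y)\stackrel{+}{\le}-\log\beta+|\pi|+|q_B|+K(r|y).$$
Thus $K(r|y)\ge-\log p(r)-O(g)$. Lemma 5 gives $h(\tau_B|w)=O(g)$. Specifying $\pi$ costs another $O(g)$ bits, which proves (7).

**Step 3: the new parent sets nearly determine their own complexity.**

Put $f(A):=K(x_A|x_P)$. Let $A$ be the parent set in $G_D$ of a node of $D$. We claim that
$$K(f(A)\,|\,x_A)=O(g).\tag{8}$$
This is trivial for $A=P$. Otherwise, $P\cup Y_k\subseteq A\subseteq P\cup B$ with $B=B_k$ for some $k$. By (7) there is $t\ge\tau_B$ with $K(t|x_A)=O(g)$.

Let $\mu$ be the weight of the runs on $B$ that start from $x_P$, have time at most $t$, and produce $x_{A\cap B}$. It is computable from $x_A$ and $t$. The coding theorem gives $f(A)\stackrel{+}{\le}-\log\mu$.

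For the opposite bound, describe $q_B$ by giving $x_A$, then $t$, and then a code for $q_B$ among these runs. With (6) we obtain
$$|q_B|-g\stackrel{+}{\le}K(q_B|x_P)\le f(A)+O(g)+|q_B|+\log\mu.$$
Hence $f(A)=-\log\mu+O(g)$, and (8) follows.

**Step 4: summation.**

Write $pa'$ and $fa'$ for parents and families in $G_D$. By (8) and the chain rule, every $v\in D$ satisfies
$$K(x_v|x_{pa'(v)})\le f(fa'(v))-f(pa'(v))+O(g).$$
Nodes outside $D$ keep their parents. Summing and using (1) therefore gives
$$\sum_{v\in D}K(x_v|x_{pa'(v)})\le\sum_{v\in D}\big[f(fa(v))-f(pa(v))\big]+O(g)\le\sum_{v\in D}K(x_v|x_{pa(v)})+O(g).$$
Thus $\Gamma_{G_D}(x)=O(g)$. $\Box$

## 4 Total mechanisms

### 4.1 One observation and one intervention

Janzing and Schölkopf point out that their programs need not be total. Totality is natural if a mechanism is to predict the outcome of every intervention on its parents. It makes the asymmetry much larger, but leaves fewer graphs identifiable.

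**Theorem 3 (identifiability by total models).** A DAG $G$ is identifiable by total models if and only if some node belongs to all its covered edges. More precisely:

**I.** If there is such a node, then for some $\varepsilon>0$ and every large $N$ there is an observation $x$ with $\Delta^{\rm tot}_G(x)=O(1)$ and $\Delta^{\rm tot}_{G'}(x)\ge\varepsilon N$ for every rival $G'$.

**II.** Otherwise, for every observation $x$, reversing a suitable covered edge gives a DAG $G'$ with $\Delta^{\rm tot}_{G'}(x)=O(1+|\Delta^{\rm tot}_G(x)|)$.

Choo, Shiragur and Bhattacharyya [12] proved that single-node interventions verify a DAG within its equivalence class exactly when their targets meet all covered edges. The graphs in Theorem 3 are thus those that need at most one intervention. The next lemma explains the number one.

**Lemma 6 (at most one slow mechanism).** Suppose that $\Delta_G^{\rm tot}(x)\le g$, where $g\ge1$. Then there are a total model $q$, a node $j'$ and a number $t$ such that
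$$K(q_v)\stackrel{+}{=}|q_v|\ \text{ for all }v,\qquad K(q)\stackrel{+}{\ge}|q|-g,\qquad K(t)=O(g),$$
and every $q_v$ with $v\ne j'$ halts within $t$ steps on all inputs.

*Proof.* In an optimal total model, replace each program by its shortest description, preceded by a fixed prefix that decompresses and executes it. This gives the first two properties.

Let $T(q_v)$ be the largest running time of $q_v$ over its finitely many inputs, and let $j'$ maximize it. The total programs for a node form a prefix-free set and can be listed in the order of $T$. For $v\ne j'$ we have
$$K(q)\stackrel{+}{\le}\sum_{u\ne v}K(q_u)+K(q_v|q_{j'}),$$
so $K(q_v|q_{j'})\stackrel{+}{\ge}|q_v|-g$. Apply Lemma 5 with weights $2^{-|r|}$, empty $w$, $y=q_{j'}$ and the time $T(q_{j'})$. It gives an upper bound on $T(q_v)$ of complexity $O(g)$. Take the largest of these bounds. $\Box$

We also use the standard representation of a conditional distribution by random functions. If the probabilities $\mu(y|w)$ are rational with common denominator $M$, we assign to each *seed* $\theta\in\{1,\dots,M\}$ a total function, in such a way that exactly $M\mu(y|w)$ seeds map $w$ to $y$.

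*Proof of Theorem 3, part II.* Put $g:=\max\{1,\Delta_G^{\rm tot}(x)\}$ and take $q,j',t$ from Lemma 6. Choose a covered edge $a\to b$ not containing $j'$. Let $P=pa(a)$, and let $\bar q$ denote the programs other than $q_a,q_b$.

For each of the nodes $a,b$ and each input, give every $N$-bit output the weight of the programs producing it within $t$ steps. Assign the missing mass to $0^N$. The product of these two conditionals is a rational distribution $\mu(\cdot,\cdot|\cdot)$, computable from $t$. Write $\mu_0:=\mu(x_a,x_b|x_P)>0$.

The runs on $\{a,b\}$ of time at most $t$ that produce $(x_a,x_b)$ have weight at most $\mu_0$. Coding $(q_a,q_b)$ among them gives
$$K(q)\le K(\bar q,x)+O(g)+|q_a|+|q_b|+\log\mu_0.$$
Therefore $K(\bar q,x)\ge|\bar q|-\log\mu_0-O(g)$.

Factor $\mu$ in the reverse order, using a fixed point mass when conditioning on an event of probability zero. Let $M$ be a common denominator of the two new conditionals. Exactly $M^2\mu_0$ pairs of seeds produce $(x_a,x_b)$ from $x_P$. Choose one whose complexity given $(\bar q,x)^*$ is at least $\log(M^2\mu_0)-1$.

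Replace $q_a$ and $q_b$ by total programs containing $t^*$ and the respective seed. This yields a total model $q'$ on the graph with $a\to b$ reversed. It satisfies
$$\sum_vK(q'_v)\le|\bar q|+2\log M+O(g)$$
and
$$K(q')\stackrel{+}{\ge}K(\bar q,x)+\log(M^2\mu_0)\ge|\bar q|+2\log M-O(g).$$
Its dependence is $O(g)$. $\Box$

*Proof of Theorem 3, part I.* Let $j$ belong to all covered edges, and put $k:=\lfloor L/4\rfloor$. Let $\omega$ consist of a block $\omega_u$ for $u=j$ and for each neighbour $u$ of $j$. Let $\rho$ consist of the padding blocks and a key $\rho_u$ for each parent $u$ of $j$. In addition to the padding:

* each parent $u$ of $j$ stores $\rho_u$;
* each child $u$ of $j$ stores $\omega_u$;
* $j$ stores $\omega_j$, the blocks $\omega_u$ of its children, and $\omega_u\oplus\rho_u$ for its parents.

Call a pair $(u,S)$ *blind* if $S=\emptyset$, or if $u\in fa(j)$ and $\{u,j\}\not\subseteq S$. For uniformly random $(\omega,\rho)$ and a blind pair, $\omega_u$ is uniform and independent of $x_S$.

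**Choice of the blocks.** Consider the finite tables $\nu(y|x_S)$ of non-negative rationals, indexed by blocks $y$ and values $x_S$, with $\sum_y\nu(y|x_S)\le1$ and $K(\nu)\le k$. For a blind pair, the expectation of $\nu(\omega_u|x_S)$ is at most $2^{-L}$. By Markov's inequality and a union bound, there is a constant $c_1$ such that at least half of all $(\omega,\rho)$ satisfy
$$\nu(\omega_u|x_S)\le2^{-L+k+c_1}\quad\text{for all these tables and all blind pairs.}\tag{9}$$

Let $\omega$ be the first string for which at least half of all $\rho$ satisfy (9). A slowest halting program of length at most $k$ allows us to list the tables and find $\omega$. Thus $K(\omega)\stackrel{+}{\le}k$. By counting, some $\rho$ satisfies both (9) and $K(\rho|\omega^*)\ge|\rho|-1$. This defines $x$.

**The graph $G$ has a total model.** Give $\omega$ to the program of $j$, and give each block of $\rho$ to the node that introduces it. The programs only copy and add blocks, so they are total. Both their joint complexity and the sum of their complexities equal $K(\omega)+|\rho|+O(1)$.

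**No rival has one.** Non-equivalent rivals are excluded by Lemma 4 and Theorem 1, since $\Delta^{\rm tot}\ge\Delta$. Let $G'$ be equivalent to $G$, and suppose that $\Delta^{\rm tot}_{G'}(x)\le g:=\varepsilon N$ for a small constant $\varepsilon$. Take $q,j',t$ from Lemma 6 applied to $G'$, and fix a topological order of $G'$.

Let $S\subseteq S'$ be initial segments with $j'\notin S'\setminus S$. Suppose that $\omega_u$ can be read from $x_{S'}$, either directly or by adding two stored blocks. We claim that $(u,S)$ is not blind.

Let $\nu(y|x_S)$ be the weight of the runs on $S'\setminus S$ of time at most $t$ for which this reading gives $y$. Then $K(\nu)=O(g)\le k$. Describe $q_{S'\setminus S}$ by $t$, $\omega_u$ and a code among the corresponding runs. With (6),
$$|q_{S'\setminus S}|-g\le O(g)+k+|q_{S'\setminus S}|+\log\nu(\omega_u|x_S).$$
For a blind pair, (9) would now give $L\le2k+O(g)$. This is false for small $\varepsilon$, and the claim follows.

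Let $S_0$ be the set of nodes preceding $j'$. Applying the claim to $\emptyset\subseteq S_0$ shows that $S_0$ contains neither $j$ nor a $G$-child of $j$. Applying it to $S_0\cup\{j'\}\subseteq V$ shows that $S_0\cup\{j'\}$ contains $j$ and all its $G$-parents.

Hence $j'=j$, and all edges at $j$ are oriented as in $G$. These include every covered edge of $G$, so $G'=G$ by [11]. $\Box$

### 4.2 Typical samples

The observations constructed above were chosen with the help of the halting problem. The following lemma shows that sampling from a simple distribution cannot replace this choice.

**Lemma 7 (no asymmetry for typical samples).** Let $x$ be drawn from a distribution $Q$ with rational probabilities, and let $d\ge1$. With probability at least $1-2^{-d}$, every DAG $G$ satisfies
$$\Delta_G(x)\le\Delta_G^{\rm tot}(x)\le\Gamma^*_G(x)+O(K(Q)+d).$$

*Proof.* The coding theorem gives $K(x_A)\stackrel{+}{\le}-\log Q(x_A)+K(Q)$. By Kraft's inequality, the event $K(x_A)<-\log Q(x_A)-d-n$ has probability at most $2^{-d-n}$. With the stated probability, therefore, $K(x_A)=-\log Q(x_A)+O(K(Q)+d)$ for all $A\subseteq V$.

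Represent the conditionals $Q(x_v|x_{pa(v)})$ by seeds with a common denominator $M$. Among the $M^n\prod_vQ(x_v|x_{pa(v)})$ seed tuples producing $x$, choose one of largest complexity given $x^*$. The programs containing $Q^*$ and one seed each form a total model. Its dependence is at most
$$-\sum_v\log Q(x_v|x_{pa(v)})-K(x)+O(K(Q)+1)=\Gamma^*_G(x)+O(K(Q)+d).\qquad\Box$$

## 5 Conclusions

The algorithmic model of causality contains strictly more causal information than the Markov condition it was introduced to justify.

(1) It is equivalent to the recursion formula with the stars removed, and distinct DAGs define distinct models.

(2) One observation can identify a DAG exactly when its reversible intervals are pairwise compatible.

(3) With total mechanisms the evidence can be linear in the length of the strings, and the identifiable DAGs are those verified by one intervention.

These results describe what the postulate can determine in principle. They do not give a practical inference method: the quantities are uncomputable, and on typical samples of simple distributions both models reduce to the Markov condition.
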